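# Sum-Product Materialization of Junction Trees Is No Better Than Caching in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A junction tree answers queries that span several cliques by message passing, and precomputed tables can shorten this computation. Ciaperoni, Aslay, Gionis and Mathioudakis choose such tables, called shortcut potentials, to fit a query workload. We ask how much any better choice could guarantee.

We study *sum-product schemes*, which may store, multiply and divide arbitrary rational functions of the network parameters, but must express each answer as a sum of nonnegative polynomials. For fixed $k\ge2$ and $\varepsilon>0$, we construct junction trees with $N$ table entries and $\Theta((N/\log N)^k)$ hard queries on $k$ binary variables each. For **every** workload on these queries and **every** budget $K$, every scheme reads on average at least $(1-\varepsilon)N(1-\mathrm{top}_K)-O(\log N)$ values, where $\mathrm{top}_K$ is the total probability of the $K$ most frequent queries. Caching those $K$ answers, of $2^k$ values each, essentially attains this bound. Conversely, on every bounded-degree junction tree over binary variables, a budget of $O((N/\log N)^k)$ reduces the cost of all $k$-variable queries to $O(N^\delta)$, for any fixed $\delta>0$.

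## 1 Introduction

A Bayesian network describes a joint distribution through local dependencies, and the junction-tree algorithm [13] is a standard way to compute its marginals exactly. The algorithm arranges the variables in a tree of cliques and precomputes one table per clique. A query inside one clique is answered from that table. Other queries require message passing, which may touch almost every entry in the tree.

Kanagal and Deshpande [11] shorten message passing with a hierarchy of *shortcut potentials*, each summarizing a subtree. Ciaperoni et al. [3] select node-disjoint shortcut potentials for a given workload and space budget (PEANUT), and add a heuristic that allows overlaps (PEANUT+). They report average savings of 20% to 40%, show that the selection problem is NP-hard, and leave a principled treatment of overlaps for future work.

NP-hardness concerns the difficulty of finding a good materialization. It does not tell us whether one exists. We study existence, allowing overlaps, tables other than shortcut potentials, and unlimited offline time. The natural baseline stores the answers to the most frequent queries and passes messages for the rest. Materialization should improve on this baseline because one stored value can serve many queries. We show that on some junction trees such sharing gains essentially nothing, whatever the workload.

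Our results are as follows. Throughout, variables are binary and the query size $k\ge2$ is fixed.

- We define sum-product schemes (Section 3). They include all methods based on exact shortcut potentials, with their divisions by separator tables. They exclude cancellation between terms.
- We construct junction trees and hard queries on which caching is an optimal sum-product scheme for every workload and budget (Section 4.1). Optimality holds up to a factor $1-\varepsilon$ and an additive $O(\log N)$ in cost, and a factor $2^k$ in space. The space factor disappears if a query asks for a single probability. The bound needs no complexity assumption and also holds for multiplicative approximations.
- We show that the number of hard queries is optimal for bounded-degree trees (Section 4.2). For any fixed degree bound of at least $\max(3,k)$, saving 1% of $N$ and reducing the cost to $N^{0.01}$ both take a worst-case budget of $\Theta((N/\log N)^k)$.
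- We show that ignoring the workload can cost a factor $\Omega(N)$. When tables are read in full, so can the node-disjointness constraint of [3] and the nesting constraint of [11], even with unlimited space (Section 4.3).
- We extend the lower bound, with small losses, to networks of in-degree three (Section 4.4).

## 2 Related Work

The closest work is that of Ciaperoni et al. [3] and Kanagal and Deshpande [11]. Aslay et al. [1] study workload-aware materialization for variable elimination. These papers optimize within a prescribed family of tables. The hardness results of [3], like those of Karloff and Mihail for view selection [12], concern the selection step.

Pătraşcu [14] asked whether reachability in sparse graphs can be answered quickly in subquadratic space. Using butterfly graphs, he proved that constant query time needs polynomially superlinear space. Goldstein et al. [7] formulated conjectures under which one must either store all answers or search from scratch. Those conjectures concern unrestricted data structures, and we neither assume nor prove them. We establish this behaviour for inference in an algebraic model, for every fixed $k\ge2$ and for each workload separately. Set disjointness, the usual source of space lower bounds, cannot give our result: its $k$-wise version admits time $t$ in space $O((N/t)^k)$ [7]. Zhao et al. [17] give general upper bounds of this kind. Garg et al. [6] prove an unconditional trade-off for approximate distances when the extra space is smaller than the input.

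Our model extends the semigroup model of Yao [16] and Chazelle [2], from which we take the idea of charging each stored value to the queries it can help. Passing to lowest-degree parts and counting the monomials covered by a product go back to Jerrum and Snir [9]. The convexity argument in Lemma 2 is standard for tropical circuits [10]. Fan et al. [4] prove circuit lower bounds for sum-product queries without precomputation. Division can make subtraction-free computation exponentially stronger [5], so it needs separate treatment. We handle the form of division used in junction trees by a rank argument.

The chains in our construction are concatenated butterflies in de Bruijn form, and they mix through an intermediate address as in Valiant–Brebner routing [15]. The decoders have the shape of Leiserson's fat-trees [8].

## 3 Problem formulation

We first fix notation, following [3] where possible, and then define the schemes that we study. Logarithms are to base 2.

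### 3.1 Background on junction trees

**Networks.** A *network* is a Bayesian network on binary variables whose distribution depends on a parameter vector $\theta$ in an open set $\Theta$, with every probability a polynomial in $\theta$. The usual parameters are the free entries of conditional probability tables. As in [3], a materialization is chosen from the structure and the workload, and must work for all parameter values.

**Junction trees.** A junction tree $T$ is a rooted tree of cliques $v$ with scopes $X_v$. Each variable lies in some clique together with its parents, and the cliques containing a variable are connected. The *separator* of an edge is the intersection of its two scopes. After calibration, each clique and separator holds the marginal table of its scope. We write $\mu(v)=2^{|X_v|}$, and $T_v$ for the subtree rooted at $v$.

We call the entries of the calibrated tables *base cells*. Their number $N$ is the *size* of $T$. The joint marginal of the variables in a connected subtree is the product of its clique tables divided by the product of its internal separator tables.

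**Queries.** A query $q$ is a set of variables, and its answer is their marginal table. A workload $\mathcal Q$ is a distribution on queries. We write $\mathrm{top}_K(\mathcal Q)$ for the total probability of its $K$ most likely queries.

**Shortcut potentials.** For a connected subtree $S$, let $X_S$ be the union of the separators leaving $S$. Its shortcut potential is the marginal table of $X_S$, of size $\mu(S)=2^{|X_S|}$. The other variables of $S$ are *hidden*. Given $X_S$, they are independent of the remaining variables. The shortcut potential can replace $S$ in message passing only if $S$ hides no query variable.

### 3.2 Problem statement

**Definition (Sum-product scheme).** A scheme with budget $K$ has at most $K$ *stored cells*, each an arbitrary rational function of $\theta$. For each entry of each query answer, it specifies a finite sum of *terms* such that:

1. each term is a constant times a product of integer powers of base or stored cells, none of them identically zero;
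2. each term equals a polynomial that is nonnegative on $\Theta$.

The scheme is *exact* if each sum equals its entry. It is *approximate* if, for some finite $C$, each sum lies between $1/C$ and $C$ times its entry throughout $\Theta$. The *cost* of a query is the number of distinct cells in its terms.

Only reading is charged, so the sum may have exponentially many terms and may be evaluated in any factored form. Base cells do not count against the budget.

Message passing with any family of exact shortcut potentials is an exact scheme. Expanding its computation gives one term for each assignment to the variables in the tables used, and that term is the probability of the assignment. Terms that are identically zero are dropped.

**Problem.** Given a junction tree, a workload $\mathcal Q$ and a budget $K$, determine the least expected cost of a sum-product scheme.

**Caching.** Storing the answers to the $K$ most likely $k$-variable queries takes $2^kK$ cells, and gives expected cost at most
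$$N\,(1-\mathrm{top}_K(\mathcal Q))+2^k. \tag{1}$$
If each query asks for only one entry of its table, $K$ cells suffice.

## 4 Complexity and algorithms

We first show that (1) is essentially optimal in the worst case. We then give a materialization showing that the hard instances cannot have asymptotically more queries. Finally we return to shortcut potentials and to networks of small in-degree.

### 4.1 Problem complexity

**Theorem 1.** *Fix $k\ge2$ and $0<\varepsilon<1$. For arbitrarily large $N$, there are a network with a junction tree of size $N$ and maximum degree $\max(3,k)$, and a set $U$ of $\Theta((N/\log N)^k)$ queries on $k$ variables each, with the following property. For every workload $\mathcal Q$ on $U$ and every integer $K\ge0$, every exact or approximate sum-product scheme with budget $K$ has expected cost at least*
$$(1-\varepsilon)\,N\,(1-\mathrm{top}_K(\mathcal Q))-O(\log N).$$
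*This holds even if only the all-ones entry of each answer is required. The hidden constants depend only on $k$ and $\varepsilon$.*

The tree consists of a large clique, the *hub*, and $k$ light *arms* (Figure 1). We will show that a value summarizing part of the hub either does no more for any query than a single hub entry does, or does at most one query's worth of work summed over all queries.

```
         C(1,1) -- C(1,2) -- ... -- C(1,2w) -- decoder 1
       /
   hub                       ...
       \
         C(k,1) -- C(k,2) -- ... -- C(k,2w) -- decoder k
```
*Figure 1: The hard junction tree. A query takes one leaf variable from each decoder.*

**The hub.** For a large integer $w$, put
$$g=\lceil\log(48kw/\varepsilon)\rceil,\qquad d=w+g,\qquad D=2^d .$$
The hub is the root clique and has $d$ variables. It takes each value $a\ne0$ with probability $\theta_a$, and the value $0$ with the remaining probability. Choose disjoint sets $G_1,\dots,G_k$ of $g$ hub variables each.

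**The chains.** For arm $i$, let $x_{i,1},\dots,x_{i,w}$ be the hub variables outside $G_i$. Add new variables $x_{i,w+1},\dots,x_{i,3w}$ and flags $e_{i,1},\dots,e_{i,2w}$. Define the *windows*
$$W_{i,j}=(x_{i,j+1},\dots,x_{i,j+w}),\qquad 0\le j\le 2w .$$
The symbol $e_{i,0}$ abbreviates the indicator of $W_{i,0}\neq0$ and is not a separate variable.

Step $j\in\{1,\dots,2w\}$ generates the pair $(x_{i,j+w},e_{i,j})$. If $e_{i,j-1}=1$ and $W_{i,j-1}=u$, the pair equals $(b,1)$ with probability $\theta_{i,j,ub}$ for $b\in\{0,1\}$, and equals $(0,0)$ otherwise. If $e_{i,j-1}=0$, it equals $(0,0)$. The clique $C_{i,j}$ consists of $x_{i,j},\dots,x_{i,j+w}$ and $e_{i,j}$, together with $e_{i,j-1}$ if $j>1$.

Windows in different arms $i,i'$ share only hub variables outside $G_i\cup G_{i'}$, and there are $w-g$ of those. Hence
$$|W_{i,j}\cup W_{i',j'}|\ge w+g=d\qquad(i\ne i'). \tag{2}$$

**The decoders.** Put $y_{i,\emptyset}=e_{i,2w}$. For each binary string $\sigma$ with $|\sigma|<w$ and each bit $b$, add the deterministic variable
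$$y_{i,\sigma b}=y_{i,\sigma}\wedge[\,x_{i,2w+|\sigma|+1}=b\,].$$
The clique $Y_{i,\sigma}$ consists of $y_{i,\sigma},y_{i,\sigma0},y_{i,\sigma1}$ and $x_{i,2w+|\sigma|+1},\dots,x_{i,3w}$. These cliques form a binary tree by prefix, and its root is attached to $C_{i,2w}$.

Each variable occupies a connected set of cliques. Order the variables from the hub outward, and give each one as parents the earlier variables of its topmost clique. This yields a Bayesian network with the stated distribution and junction tree. Let $\Theta$ consist of the positive vectors with $\sum_a\theta_a<1$ and $\theta_{i,j,u0}+\theta_{i,j,u1}<1$ for all $i,j,u$.

Each of the $2w$ chain cliques, and each of the $w$ decoder levels, has at most $2^{w+3}$ entries. Separators at most double this count, so
$$D\le N\le D+48kw2^w\le(1+\varepsilon)D. \tag{3}$$
In particular, $2^g=\Theta(\log N)$ and $2^w=\Theta(N/\log N)$.

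**The queries.** For $s=(s_1,\dots,s_k)$ with $s_i\in\{0,1\}^w$, let $q_s=\{y_{1,s_1},\dots,y_{k,s_k}\}$. These $2^{kw}$ queries form $U$.

A *trajectory* $\xi$ is an assignment to the hub variables and all the $x_{i,j}$. Its *output* is $(W_{1,2w},\dots,W_{k,2w})$. It is *live* if $W_{i,0}\ne0$ for every $i$. Divide the parameters into *layers*: the hub layer, and one layer for each step $(i,j)$. A live trajectory with hub value $a$ has the monomial
$$m(\xi)=\theta_a\prod_{i=1}^k\prod_{j=1}^{2w}\theta_{i,\,j,\,x_{i,j}\cdots x_{i,j+w}},$$
which contains one parameter from each layer and determines $\xi$.

We have $y_{i,s_i}=1$ exactly when all flags of arm $i$ are 1 and $W_{i,2w}=s_i$. The all-ones entry of the answer to $q_s$ is therefore
$$P_s=\sum_{\xi\text{ live with output }s}m(\xi),$$
a homogeneous polynomial of degree $\rho=1+2kw$.

**From terms to trajectories.** Fix a scheme. Below, $P_s$ ranges over the entries that it must compute. For a nonzero polynomial $p$, let $p^-$ be its homogeneous part of lowest degree, so that $(pp')^-=p^-p'^-$. Call a nonzero term $t$ in the sum for $P_s$ *essential* if $t^-$ has degree $\rho$.

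**Lemma 2.** *If $t$ is essential for $P_s$, every monomial of $t^-$ is a monomial of $P_s$. Conversely, every monomial of $P_s$ occurs in $t^-$ for some essential $t$.*

*Proof.* For any positive vector $\theta$ and all small $\tau>0$, we have $\tau\theta\in\Theta$, and so $0\le t(\tau\theta)\le C\tau^\rho P_s(\theta)$. Thus no term has a part of degree below $\rho$. Dividing by $\tau^\rho$ and letting $\tau\to0$, here and in the lower bound on the sum, gives on the whole positive orthant
$$0\le t^-\le CP_s\quad(t\text{ essential}),\qquad P_s\le C\sum_{t\text{ essential}}t^- .$$

Suppose that nonzero polynomials satisfy $0\le p\le Cp'$ on the positive orthant. Then each exponent vector of $p$ lies in the convex hull of those of $p'$. Otherwise some linear functional $\lambda$ has a unique maximizer among the exponents of $p$, with a value larger than on any exponent of $p'$. Substituting $\theta=e^{\tau\lambda}$ coordinatewise and letting $\tau\to\infty$ contradicts the inequality.

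The convex hull of a set of 0/1 vectors contains no other integer points. Taking $(p,p')=(t^-,P_s)$ therefore proves the first claim. Taking $(p,p')=(P_s,\sum t^-)$ then proves the second. ∎

**Hub factors.** Consider irreducible real polynomials up to scalar multiples. Call such a polynomial $f$ a *hub factor* if $f^-$ contains a hub parameter. For a nonzero rational function $z$, let $\nu(z)$ be the integer vector of multiplicities of the hub factors in $z$. Then $\nu(zz')=\nu(z)+\nu(z')$.

If $t$ is essential, then $t^-$ has degree one in the hub parameters, by Lemma 2. This degree is additive under products. So $t$ has exactly one hub factor $f$, and $\nu(t)$ is the unit vector at $f$. Let $F_s$ be the set of hub factors of the essential terms for $P_s$, and let $F=\bigcup_sF_s$.

The unit vectors indexed by $F_s$ lie in the span of the vectors $\nu(z)$ of the cells read for $q_s$. Comparing dimensions gives
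$$\mathrm{cost}(q_s)\ge|F_s|. \tag{4}$$

For $f\in F$, let $j_i(f)$ be the largest $j\in\{0,\dots,2w\}$ such that $f^-$ contains parameters from all the layers $(i,1),\dots,(i,j)$. A parameter in layer $(i,j)$ specifies values of both $W_{i,j-1}$ and $W_{i,j}$. A hub parameter specifies a value of $W_{i,0}$.

**Lemma 3.** *For $f\in F$ and each arm $i$, all monomials of $f^-$ specify the same value $u_i(f)$ of the window $W_{i,j_i(f)}$.*

*Proof.* Take an essential term $t$ for some $P_s$ with hub factor $f$, and write $t^-=f^-p$. Since $t^-$ has degree one in each layer, each layer occurs in exactly one of $f^-$ and $p$. The two polynomials share no parameter, so the monomials of $t^-$ are exactly the products $m'm''$ of a monomial $m'$ of $f^-$ and a monomial $m''$ of $p$. By Lemma 2, every such product is the monomial of a trajectory with output $s$.

Let $j=j_i(f)$. The monomial $m'$ specifies $W_{i,j}$ through layer $(i,j)$, or through the hub layer if $j=0$. If $j=2w$, this value is $s_i$. If $j<2w$, it must equal the value that $m''$ specifies through layer $(i,j+1)$. Holding $m''$ fixed shows that it does not depend on $m'$. ∎

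Call $f\in F$ *shallow* if $j_i(f)\le w$ for at least two arms $i$, and *deep* otherwise.

**Lemma 4.** *At most $K$ members of $F$ are deep.*

*Proof.* We first show that no deep $f$ divides a nonzero base cell. Among the hub entries, $\theta_a$ involves no arm, and $1-\sum_a\theta_a$ is irreducible and is not a hub factor.

Any other nonzero base cell $z$ is the probability of an assignment to variables of a single arm $i$. Thus
$$z=\sum_u\Pr(W_{i,0}=u)\,p_u ,$$
where each $p_u$ is a polynomial in the parameters of arm $i$. For $u\ne0$, the probability $\Pr(W_{i,0}=u)$ is the sum of the $\theta_a$ with $W_{i,0}(a)=u$. The probability for $u=0$ is one minus the total of these sums.

Suppose that $f\in F$ divides $z$. As $z$ has degree at most one in the hub parameters, $f$ is its only irreducible factor containing any of them. For an arm $i'\ne i$, we have $j_{i'}(f)=0$. By Lemma 3, all hub parameters in $f^-$ specify the same value of $W_{i',0}$.

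Now permute the parameters $\theta_a$ with $W_{i,0}(a)\neq0$ by flipping one fixed bit of $G_i$ in the index $a$. No other hub parameters occur in $z$. The permutation fixes $z$, so it fixes $f$ up to a scalar and preserves the nonempty set of hub parameters in $f^-$. But $G_i\subseteq W_{i',0}$, so the flip changes the value of $W_{i',0}$. This is a contradiction.

Finally, restrict $\nu$ to the coordinates of the deep members of $F$. All base cells map to zero. Each unit vector in these coordinates is the image of an essential term, and so lies in the span of the images of the $K$ stored cells. There are therefore at most $K$ such coordinates. ∎

*Proof of Theorem 1.* Say that a trajectory *agrees* with $f\in F$ if $W_{i,j_i(f)}=u_i(f)$ for all $i$. Let $\beta(f,s)$ be the fraction of all trajectories with output $s$ that agree with $f$.

By Lemmas 2 and 3, every live trajectory with output $s$ agrees with some $f\in F_s$. At most a fraction $k2^{-w}$ of the trajectories with output $s$ are not live. Hence
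$$\sum_{f\in F_s}\beta(f,s)\ge1-k2^{-w}. \tag{5}$$

If $f$ is shallow, two of its windows contain no output variable. By (2), they fix at least $d$ variables, so
$$\beta(f,s)\le1/D\quad\text{for every }s. \tag{6}$$

If $f$ is deep, at most one of its windows contains hub variables. Its $k$ windows are then disjoint, and a fraction $2^{-kw}$ of all trajectories agree with $f$. Summing over the $2^{kw}$ outputs gives
$$\sum_s\beta(f,s)=1. \tag{7}$$

Put $\gamma_s=\min\{1,\sum_{f\text{ deep}}\beta(f,s)\}$. By (4), (5) and (6),
$$\mathrm{cost}(q_s)\ge D\,(1-k2^{-w}-\gamma_s).$$
By Lemma 4 and (7), $\sum_s\gamma_s\le K$. Since also $0\le\gamma_s\le1$, the expectation of $\gamma_s$ under $\mathcal Q$ is at most $\mathrm{top}_K(\mathcal Q)$. The expected cost is therefore at least
$$D\,(1-\mathrm{top}_K(\mathcal Q))-k2^g .$$
The theorem follows, because $D\ge(1-\varepsilon)N$ by (3) and $2^g=O(\log N)$. ∎

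### 4.2 Materializing for all queries at once

Under the uniform workload on $U$, a budget of $\varepsilon|U|=\Theta((N/\log N)^k)$ leaves an expected cost of at least $(1-2\varepsilon)N-O(\log N)$. We now show that a constant factor more space makes every query cheap, on every tree of bounded degree. Storing all answers does not achieve this in general, since a junction tree can have $\Theta(N)$ variables.

**Theorem 5.** *Fix $k\ge2$, $\Delta$ and $0<\delta<1$. Every network on binary variables with a junction tree of size $N$ and maximum degree at most $\Delta$ has an exact sum-product scheme with budget $O((N/\log N)^k)$ in which every query on at most $k$ variables costs $O(N^\delta)$.*

A *cover* of a set of variables consists of node-disjoint connected subtrees, called *regions*, and some *loose* variables. Every variable in the set must be loose or occur in a region. The *mass* of the cover is the sum of $\mu(S)$ over its regions, plus twice the number of loose variables.

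A variable is *introduced* at its topmost clique. Let $n_v\le\log\mu(v)$ be the number of variables introduced at $v$, and let $\mathrm{wt}(v)=\sum_{u\in T_v}\mu(u)$.

**Lemma 6.** *The variables introduced in $T_v$ have a cover whose regions have the form $T_u\subseteq T_v$ and whose mass is at most $m_v$, where $m_v\le\mu(v)$ and $m_v\log m_v=O(\mathrm{wt}(v))$.*

*Proof.* We may take $T_v$ as a single region. Alternatively, we may combine the covers of the children and make the variables introduced at $v$ loose. So we can set
$$m_v=\min\Big\{\mu(v),\ 2n_v+\sum_{u\text{ child of }v}m_u\Big\}.$$
Write $m_v=b+\sum_ub_u$ with integers $0\le b\le2n_v$ and $0\le b_u\le m_u$. A distribution on $\Delta+1$ points has entropy at most $\log(\Delta+1)$, so
$$m_v\log m_v\le b\log b+\sum_ub_u\log b_u+m_v\log(\Delta+1)\le\sum_um_u\log m_u+O(\mu(v)).$$
Induction on the tree completes the proof. ∎

*Proof of Theorem 5.* Let $L=N^{\delta/(5k)}$, and assume that $N$ is large. We build a cover of all variables with mass $O(N/\log N)$, in which each region $S$ has $\mu(S)\le L^5$ and total clique size at most $2L^5$.

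**Cutting long paths.** The *core* consists of the nodes with $\mathrm{wt}(v)>L^5$. It has at most $N/L^5$ leaves. The maximal subtrees outside the core are *pendant*. The *load* of a core node $v$ is $\mu(v)$ plus the weights of the pendant subtrees attached to it.

Mark each core node that has load above $L^5$ or does not have exactly one core child. At most $3N/L^5$ nodes are marked. The unmarked core nodes form paths, each ending just above a different marked node. Cut these paths greedily into $O(N/L^5)$ segments of load at most $2L^5$.

Call $v$ *small* if $\mu(v)\le L^2$. In each segment that has a small node, form a region from the nodes between its first and last small nodes, inclusive, together with their pendant subtrees. At most two separators leave this region, each of size at most $L^2$. These regions have total mass $O(L^4\cdot N/L^5)=O(N/L)$.

**Covering the rest.** Each remaining core node $v$ is marked or is not small. Make the variables introduced at $v$ loose, and cover its pendant subtrees $T_u$ by Lemma 6.

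If $\mathrm{wt}(u)\ge L$, then either $m_u\le\sqrt{\mathrm{wt}(u)}$ or $\log m_u\ge\frac12\log L$. In both cases $m_u=O(\mathrm{wt}(u)/\log L)$. These subtrees are disjoint, so they contribute mass $O(N/\log L)$.

The lighter pendant subtrees at $v$ and the variables introduced at $v$ contribute at most $\Delta L+2\log\mu(v)$. This is $O(\mu(v)/L)$ if $v$ is not small, and $O(L)$ for each of the $O(N/L^5)$ small marked nodes. The sum over $v$ is $O(N/L)$. The cover thus has mass $M=O(N/\log N)$, and its regions satisfy the stated size bounds.

**Offline component.** Consider the sets $X_S$ of the regions and the singletons of the loose variables. Store the marginal table of every union of at most $k$ of these sets. This takes at most $(1+M)^k$ cells.

**Online component.** For each query variable, choose a region containing it, or its singleton if there is no such region. Let $\mathcal R$ be the set of chosen regions, and let $Z$ be the union of their sets $X_S$ and the chosen singletons. Write $H_S$ for the variables hidden by $S$. Conditional independence gives
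$$\Pr\big(Z,(H_S)_{S\in\mathcal R}\big)=\Pr(Z)\prod_{S\in\mathcal R}\frac{\Pr(H_S,X_S)}{\Pr(X_S)} .$$
The tables $\Pr(Z)$ and $\Pr(X_S)$ are stored. Each $\Pr(H_S,X_S)$ is a product and quotient of base tables inside $S$.

Summing over the non-query variables gives the answer. Each term is a probability, and if it is not identically zero, neither are the marginals it uses. The cost is at most $L^{5k}+O(kL^5)=O(N^\delta)$. ∎

### 4.3 The price of obliviousness and of node-disjointness

The trees of Theorem 1 also bear on two design choices in [3]. Using the workload can gain a factor of order $N$, and requiring disjoint subtrees can lose it again.

**Theorem 7.** *The networks of Theorem 1 have the following properties.*

1. *For each query in $U$, one shortcut potential of size $4^k$ reduces its cost to $O(1)$. However, any sum-product scheme with budget at most $\varepsilon|U|$ that is chosen without the workload, possibly at random, has expected cost at least $(1-2\varepsilon)N-O(\log N)$ on some single-query workload.*
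2. *There is a workload on which overlapping shortcut potentials of total size $O(N/\log N)$ give cost $O(1)$. On this workload, message passing that reads its tables in full has expected cost at least $(1-\varepsilon-o(1))N$ with any family of pairwise disjoint or nested shortcut potentials, of any total size.*

*Proof.* (1) Delete from $T$ the $k$ leaves that hold the query variables. The remaining subtree has $k$ outgoing separators, each with two variables. Its shortcut potential and the $k$ leaves, of 16 entries each, answer the query. For the lower bound, apply Theorem 1 to the uniform workload, average over the choice of scheme, and take a worst query.

(2) Use the uniform workload on the $2^w$ queries with $s_1=\dots=s_k$. One shortcut potential per query, as in part (1), gives the upper bound.

Message passing for any of these queries goes through the hub. It reads a table of at least $D$ entries unless it uses a subtree $S$ that contains the hub, has $\mu(S)<D$, and hides no query variable. Fix such an $S$. For $i=1,2$, let $A_i\ne\emptyset$ be the set of strings $\sigma\in\{0,1\}^w$ for which $y_{i,\sigma}$ is not hidden.

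If $S$ contains no decoder clique of arm $i$, then $X_S$ contains a window of that arm, which has $2^w\ge|A_i|$ values. Otherwise, let $Y_{i,\sigma_1},\dots,Y_{i,\sigma_r}$ be the cliques of arm $i$ just outside $S$, and let $\ell=\min_j|\sigma_j|$. Then $X_S$ contains the $r$ variables $y_{i,\sigma_j}$ and the last $w-\ell$ output variables of the arm. These have $2^{r+w-\ell}\ge r2^{w-\ell}\ge|A_i|$ joint values.

By (2) and $\mu(S)<D$, the first case cannot hold for both arms. The two sets of variables just exhibited are therefore disjoint, and $|A_1||A_2|\le\mu(S)<D$. So $S$ serves at most $|A_1\cap A_2|<\sqrt D$ queries of the workload.

In a disjoint or nested family, the subtrees that contain the hub and have $\mu(S)<D$ form a chain. The smallest of them serves every query that any of them serves. Hence all but a fraction $\sqrt D/2^w=o(1)$ of the queries cost at least $D\ge(1-\varepsilon)N$. ∎

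### 4.4 Networks of small in-degree

The networks of Theorem 1 have in-degree $\Theta(\log N)$, whereas the benchmarks in [3] have in-degree at most six. Large in-degree is not the cause of the lower bound.

**Theorem 8.** *Fix $k\ge2$. For arbitrarily large $D$, there are a network of in-degree three with a junction tree of size $N=O(D\log D)$, and $\Theta((D/\log D)^k)$ queries on $k$ variables, each of which costs $O(D)$ by plain message passing. For every workload $\mathcal Q$ on these queries, every exact or approximate sum-product scheme with budget $K$ has expected cost at least $D\,(1-\mathrm{top}_{K+N}(\mathcal Q))$.*

*Proof.* A *selector* with address variables $b_1,\dots,b_r$ has an independent coin $z_\sigma$ for each $\sigma\in\{0,1\}^r$, whose bias is a parameter in $(0,1)$. For $|\sigma|<r$, it has a deterministic variable $z_\sigma=z_{\sigma b_{|\sigma|+1}}$, which has three parents. Its output $z_\emptyset$ is the addressed coin. The cliques $\{z_\sigma,z_{\sigma0},z_{\sigma1},b_{|\sigma|+1},\dots,b_r\}$ form a binary tree of total size $O(r2^r)$.

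Modify the construction of Section 4.1, with $\varepsilon=1/2$, as follows. Make the hub variables and the remaining $x_{i,j}$ independent fair coins. Let $e_{1,0}=\dots=e_{k,0}$ be the output of one selector addressed by the hub, and add it to the hub and to each $C_{i,1}$. Let $e_{i,j}$ be the conjunction of $e_{i,j-1}$ and the output of a new selector addressed by $x_{i,j},\dots,x_{i,j+w}$, and add that output to $C_{i,j}$. Attach each selector to the clique that holds its address and output, and keep the decoders.

The tree has size $O(dD+kw^22^w)=O(D\log D)$. Message passing for $q_s$ visits no selector clique and costs $O(D)$.

Every trajectory is now live, and $P_s=2^{-(d+2kw)}\sum m(\xi)$, where the sum is over trajectories with output $s$. Lemmas 2 and 3 and the relations (4), (6) and (7) hold with the same proofs, and the right side of (5) becomes 1. In place of Lemma 4 we use $|F|\le K+N$, which holds because the unit vectors indexed by $F$ lie in the span of the vectors $\nu(z)$ of all cells. The last paragraph of the proof of Theorem 1 gives the bound. ∎

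## 5 Conclusions

We showed that on some junction trees, for every workload on a large set of queries, no sum-product materialization does substantially better than caching the most frequent answers. For binary variables and any fixed degree bound of at least $\max(3,k)$, the worst-case budget needed to accelerate all $k$-variable queries is $\Theta((N/\log N)^k)$.

Allowing shortcut potentials to overlap can improve on the node-disjoint optimum of [3] by a factor of order $N$. On our hard instances they match caching up to a constant factor in space and a constant additive cost, so richer sum-product schemes have little more to gain there. A guarantee substantially stronger than caching must either use further structure, such as small treewidth, or leave our model. The lower bound does not cover cancellation between terms, terms that are not polynomials, or additive error, and we make no claim about those settings.
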